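# The Price of Unknown Active Users in Coded Caching with Arbitrary File and Cache Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized coded caching, the caches are filled before it is known which of the $L$ users will be active. For the worst-case load with files of equal size, this costs only a constant factor. We ask what it costs when file sizes and cache sizes are arbitrary. We compare the best placement that must serve every active set, with caches enlarged by a factor $\beta\ge1$, against the optimal scheme that knows the active set and uses the original caches. Both may use arbitrary codes, and files are asymptotically long. We determine the order of the largest load ratio over all systems. For the worst-case load, it is $\Theta(L^{1/3})$ at $\beta=1$ and $\Theta(\log L/\log\log L)$ for each fixed $\beta>1$. A single formula, with universal constants, gives its joint dependence on $L$, $\beta$, the number of files and the spread of the file sizes. An explicit uncoded decentralized placement attains it. For the average load, under an arbitrary popularity common to all users, the ratio is $\Theta(L^{1/(2\lfloor\beta\rfloor)})$ for each fixed $\beta$. Thus any fixed fraction of extra memory removes the polynomial loss for the worst-case load, whereas no fixed multiple of the memory removes it for the average load.

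## I. Introduction

Coded caching [1] uses the contents of user caches to serve several requests with one transmission. Its decentralized version [2] fills each cache without knowing which users, or how many, will later be active. With equal file sizes and equal cache sizes, one placement gives a worst-case load within a factor 2.00884 of the optimum for every number of active users [3]. A constant factor also suffices when only the cache sizes differ [4].

The situation changes when the files differ. For unequal file sizes and equal caches, a logarithmic gap to the optimum is proved in [5], and is reduced to a constant in [6] when the library is large enough relative to a cache. For nonuniform popularity, order-optimal schemes are given in [8], [9]. All these placements are tuned to the number of active users. The file grouping of [7] can be used without that number, but its guarantee loses a factor of the order of the number of groups in both memory and load.

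Wang, Cui, Jin, Zou, Li and Xiong [10] optimize decentralized placement for arbitrary file sizes and cache sizes. They point out that their objective depends on the unknown active set, and replace that set by a substitute, such as the expected number of active users with each cache size. Deng and Dong [11] instead average the objective over a known activity distribution. Neither work quantifies the loss that the missing knowledge forces. Hotplug coded caching [12], [13] does study the loss from offline users, but for equal files and caches, where it is at most a constant factor.

In this paper, we determine how large this loss can be in the model of [10], for unrestricted codes. We call it the *price of unknown active users*. As in competitive paging [14], we allow the uninformed scheme caches that are $\beta$ times larger. We know of no earlier bound showing that this price is unbounded. Our contributions are as follows.

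- For the worst-case load, consider systems with at most $L$ users, at most $N$ files, and largest-to-smallest file size ratio at most $\Delta$. Their largest price at $\beta=1$ is $\Theta(\min\{L^{1/3},N^{1/4},\Delta^{1/2}\})$. We also find it for every $\beta\ge 1$, up to universal constants (Theorem 1).
- For the average load and fixed $\beta$, the largest price over all file sizes, cache sizes and popularities is $\Theta(L^{1/(2\lfloor\beta\rfloor)})$. At $\beta=1$, the order $\sqrt L$ already occurs with equal file sizes and equal caches (Theorem 2).
- The upper bounds hold for all cache sizes, and no user needs to know another user's cache size. The lower bounds use equal caches and hold against coded, centrally coordinated placements. They persist when the active set is drawn from a suitable distribution known in advance (Corollary 1). In particular, no choice of the substitute in [10] avoids them.

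Several tools are borrowed. Square-root memory allocation, and the addition of cut-set bounds by subset entropy inequalities, come from multi-level caching [15]; see also [6]. Grouping files by size follows [5]. Our two entropy lemmas are versions of [16, Lemma 1] and of the sum-rate argument for multilevel diversity coding [17]. Decentralizing a centralized scheme by random cache labels is due to [18], [19].

## II. Problem Setting

A server holds $N$ independent files and is connected to $L$ users by an error-free shared link. File $W_n$ consists of $\lfloor V_nF\rfloor$ uniform bits, where $V_n>0$ and $F\to\infty$. User $l$ has nominal cache size $M_l\in[0,\sum_nV_n]$.

In a *$\beta$-scheme*, user $l$ stores an arbitrary function $Z_l$ of the library, of at most $\beta M_lF+o(F)$ bits. A nonempty set $\mathcal A$ of users then becomes active and makes requests $\mathbf d=(d_l)_{l\in\mathcal A}$. The server sends a message $Y$. Each $l\in\mathcal A$ must recover $W_{d_l}$ from $(Y,Z_l,\mathcal A,\mathbf d)$ with vanishing error probability. Let $R(\mathcal A,\mathbf d)$ be the upper limit of the message length divided by $F$, and put
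$$R_{\rm wst}(\mathcal A)=\max_{\mathbf d}R(\mathcal A,\mathbf d),\qquad R_{\rm avg}(\mathcal A)=\mathbb E\,R(\mathcal A,\mathbf d).$$
In the average, requests are independent with a common distribution $(p_n)$, where $p_n>0$. The set of achievable loads is convex by file splitting and closed by a diagonal argument.

Let $R^*_{\rm wst}(\mathcal A)$ and $R^*_{\rm avg}(\mathcal A)$ be the minimum loads over all 1-schemes, with the scheme chosen separately for each $\mathcal A$. For either load, the *price* of a system is
$$\inf\{\alpha\ge1:\ \text{some }\beta\text{-scheme has }R(\mathcal A)\le\alpha R^*(\mathcal A)\text{ for all }\mathcal A\}.$$
Let $\Pi_{\rm wst}(L,N,\Delta,\beta)$ be the supremum of the worst-case price over systems with at most $L$ users, at most $N$ files and $V_{\max}/V_{\min}\le\Delta$. Let $\Pi_{\rm avg}(L,\beta)$ be the supremum of the average price over systems with at most $L$ users.

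Entropies are divided by $F$ and taken along a subsequence on which they all converge. By Fano's inequality, decoding constraints then hold exactly. Decodability and the independence of the files give, for $l\in\mathcal A$ and any set $\mathcal G$ of files,
$$H(W_{d_l}\mid Z_l)\le R(\mathcal A,\mathbf d),\qquad \sum_{n\in\mathcal G}I(W_n;Z_l)\le I(W_{\mathcal G};Z_l)\le H(Z_l).\tag{1}$$

## III. Window-based Decentralized Coded Caching

In this section, we present the placement used for the worst-case load. Its delivery uses only uncoded transmissions and the following result.

**Lemma 1 (Decentralized Delivery [2]).** Consider files, or file segments, of size at most $v$. Suppose each user in some set stores each of their bits independently with probability at least $q>0$. Then any requests of these users for these files can be served with load at most $v(1-q)/q$.

The statement in [2] has equal sizes and equal probabilities. The present form follows by zero-padding and by ignoring stored bits at random.

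A user with $M_l=\sum_nV_n$ stores the library and needs no delivery. We omit such users in all achievability arguments, which cannot increase $R^*(\mathcal A)$.

Let $\Gamma(x)=\sum_n(V_n-x)^+$, and let $u_l\in(0,V_{\max}]$ be the smallest solution of $\Gamma(u_l)=M_l$. A lone user would store all but $u_l$ units of each file. Define
$$B_l(x)=M_l-\Gamma(u_l+x)=\sum_n\min\{x,(V_n-u_l)^+\}.$$
This is the memory that a lone user frees by accepting $x$ more units of load. The function $B_l$ is concave and nondecreasing, and
$$B_l(0)=0,\qquad \min\{x,M_l\}\le B_l(x)\le M_l,\qquad B_l(x)=M_l\ \text{ for }x\ge V_{\max}.\tag{2}$$

The scheme has two parameters: a power of two $r\ge8$ and an integer $g\ge0$. Put $D=r^{g+2}$. Below, powers may have negative exponents.

For a power of two $v$, *class* $v$ is the set $\mathcal N_v$ of files with $v/2<V_n\le v$, and $N_v=|\mathcal N_v|$. Empty classes are ignored. For a power $\omega$ of $r$, *window* $\omega$ consists of the classes with $\omega/r<v\le\omega$. For a nonempty set $\mathcal C$ of classes and $\lambda>0$, define
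$$m_{\mathcal C}(\lambda)=\sum_{v\in\mathcal C}v(\lambda\sqrt{N_v}-1)^+,\qquad t_v(\lambda)=\min\Big\{N_v,\frac{\sqrt{N_v}}{\lambda}\Big\},\qquad \phi_{\mathcal C}(\lambda)=\sum_{v\in\mathcal C}v\,t_v(\lambda).$$
For $b\ge0$, let $\lambda_{\mathcal C}(b)$ be the largest solution of $m_{\mathcal C}(\lambda)=b$. It does not decrease when $b$ grows or $\mathcal C$ shrinks.

**Algorithm 1 (Placement at user $l$).** Let $w_l$ be the power of two in $[4u_l,8u_l)$.

1. For each file with $V_n>w_l$, call its first $\min\{V_n,rw_l\}$ units its *head*. Store each bit of the head independently with probability $1/2$, and store the rest of the file in full.
2. For each window $\omega$, let $\mathcal C_{l,\omega}$ be its classes with $v\le w_l$, and let $x_{l,\omega}=D\min\{\omega,w_l\}$. If $\mathcal C_{l,\omega}\neq\emptyset$ and $x_{l,\omega}>w_l/r$, put $\lambda_{l,\omega}=\lambda_{\mathcal C_{l,\omega}}(B_l(x_{l,\omega}))$. Then store each bit of each class $v\in\mathcal C_{l,\omega}$ independently with probability
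$$\min\Big\{1,\frac{(\lambda_{l,\omega}\sqrt{N_v}-1)^+}{12rN_v}\Big\}.$$

Step 1 frees memory by accepting a single-user load of order $r$ times the optimum. Step 2 spends this memory on smaller files, which matter when many users are active.

Suppose all users in a set cache class $v$ in Step 2 with $\lambda_{l,\omega}\ge\lambda$. Their requests in class $v$ can be served with load at most
$$24\,r\,v\,t_v(\lambda).\tag{3}$$
Indeed, if $\lambda\sqrt{N_v}\le2$, sending the whole class costs at most $N_vv\le2v\,t_v(\lambda)$. Otherwise, apply Lemma 1 with $q=\min\{1,\lambda/(24r\sqrt{N_v})\}$.

**Lemma 2 (Memory of Algorithm 1).** User $l$ stores at most $(1+g/(6r))M_l$ units.

*Proof:* See Appendix A. ∎

## IV. Price for the Worst-case Load

In this section, we characterize $\Pi_{\rm wst}$. We first compare Algorithm 1 with the informed optimum.

**Lemma 3 (Load of Algorithm 1).** Suppose there are at most $L$ users and at most $N$ files, $V_{\max}/V_{\min}\le\Delta$, and $D\ge\min\{L/r,\,N/r^2,\,\Delta\}$. Then, after Algorithm 1, every active set can be served with
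$$R_{\rm wst}(\mathcal A)\le82000\,r\,R^*_{\rm wst}(\mathcal A).$$

*Proof:* See Appendix B. ∎

Define
$$\Lambda=\min\{L^{1/3},N^{1/4},\Delta^{1/2}\},\qquad \Psi=\min\{x\ge1:\ x\ge\Lambda\ \text{ or }\ (\beta-1)\,x\ln x\ge\ln\Lambda\}.$$

**Theorem 1 (Price for the Worst-case Load).** For all $L,N,\Delta,\beta\ge1$,
$$\frac{\Psi}{196}\le\Pi_{\rm wst}(L,N,\Delta,\beta)\le1.4\times10^6\,\Psi.$$
The upper bound is achieved by Algorithm 1. The lower bound holds with equal cache sizes.

*Proof:* See Appendix H. ∎

We have not optimized the constants. At $\beta=1$ we have $\Psi=\Lambda$. For fixed $\beta>1$ and $\Lambda\to\infty$,
$$\Psi\sim\frac{\ln\Lambda}{(\beta-1)\ln\ln\Lambda}.$$
As $\Lambda\to\infty$, the price $\Pi_{\rm wst}$ stays bounded if and only if $\beta=\Omega(\log\Lambda)$.

## V. Price for the Average Load

In this section, we characterize $\Pi_{\rm avg}$. The scheme is a reduction to the equal-cache problem with a known number of users. It uses optimal codes for that problem as components, so, unlike Algorithm 1, it is not explicit.

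Fix the library and the popularity. Let $G_K(m)$ be the optimal average load for $K$ active users, each with cache size $m$. It is positive for $m<\sum_nV_n$, by (1). It is also nonincreasing and continuous in $m$. Indeed, for $m\le m'$ the server can transmit the missing cache contents, so $G_K(m)\le G_K(m')+K(m'-m)$.

Put $k=\lfloor\beta\rfloor$ and $\rho=\max\{3,\lfloor L^{1/(2k)}\rfloor+1\}$. Put $K_i=\rho^{2i-1}$ for $1\le i\le k$. For each integer $t$, let $\mu_{i,t}$ be the least $m\ge0$ with $G_{K_i}(m)\le2^t$. Fix a $K_i$-user scheme $\mathfrak F_{i,t}$ with cache size $\mu_{i,t}$ and average load at most $2^t$.

**Algorithm 2 (Placement at user $l$).** Cut every file into the same large number of equal segments. Treat the segments with a common index as one library. Independently for each such library and each $i\le k$:

1. Put $t=t_i(l)=\lceil\log_2G_{K_i}(M_l)\rceil$.
2. Choose a uniform label in $\{1,\dots,K_i\}$, and store the cache with that label in $\mathfrak F_{i,t}$.

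Since $\mu_{i,t_i(l)}\le M_l$, the user stores at most $kM_l$ units.

**Lemma 4 (Load of Algorithm 2).** In the limit of many segments, every active set can be served with $R_{\rm avg}(\mathcal A)\le38k^2\rho\,R^*_{\rm avg}(\mathcal A)$.

*Proof:* See Appendix C. ∎

**Theorem 2 (Price for the Average Load).** Let $L,\beta\ge1$, $k=\lfloor\beta\rfloor$ and $\eta=(k+1-\beta)/(\beta+1)$. Then
$$\frac{\eta^2}{12k(k+1)}\,L^{1/(2k)}\le\Pi_{\rm avg}(L,\beta)\le114\,k^2L^{1/(2k)}.$$
The lower bound holds with equal cache sizes. For $\beta=1$, some system with at most $L$ users, equal file sizes and equal cache sizes has price at least $\sqrt L/8$.

*Proof:* See Appendix H. ∎

The exponent depends only on the integer part of $\beta$. It is $1/2$ for every fixed $\beta<2$, and drops to $1/4$ at $\beta=2$.

## VI. Converse Bounds

In this section, we present three bounds that apply to arbitrary placements. The first bounds the informed optimum and is the main step in Lemma 3. It adds the contributions of all windows without losing a factor for their number.

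Fix $\mathcal A$ in which no user can store the whole library. Put $X=8R^*_{\rm wst}(\mathcal A)$ and $b_l=B_l(X)$. Number the active users so that $b_1\le\dots\le b_{|\mathcal A|}$. Let $\mathcal C_\omega$ be the classes of window $\omega$ with $v\le X$, and consider only windows with $\mathcal C_\omega\ne\emptyset$. Let $s_\omega$ be the largest $s\in\{1,\dots,|\mathcal A|\}$ such that
$$\phi_{\mathcal C_\omega}\big(\lambda_{\mathcal C_\omega}(b_s)\big)\ge s\,\omega/r,\tag{4}$$
with $s_\omega=0$ if there is none.

**Lemma 5 (Converse for a Known Active Set).** Every $l\in\mathcal A$ has $w_l<X$, and $\sum_\omega s_\omega\,\omega\le400\,rX$.

*Proof:* See Appendix E. ∎

The next two bounds concern placements that must serve several active sets.

**Lemma 6 (Converse on the Worst-case Price).** Let $\rho\ge2$, $J\ge1$ and $K_0\ge1$ be integers with $(\beta-1)\rho\le J/3$. Take $K_0\rho^{3J}$ users with cache size $\rho^2$. Let the library consist of one file of size $\rho^2+1$ and, for $i=1,\dots,J$, a group of $K_0^2\rho^{4i}$ files of size $\rho^{1-i}/K_0$. Then every $\beta$-scheme has an active set with $|\mathcal A|\ge K_0$ and
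$$R_{\rm wst}(\mathcal A)>\frac{\rho}{14}R^*_{\rm wst}(\mathcal A).$$

*Proof:* See Appendix F. ∎

A small active set needs almost all the nominal memory for the large file, while a large active set needs it for the small files. Taking $\beta=J=1$ shows that a loss of order $(L/K_0)^{1/3}$ remains even when at least $K_0$ users are certain to be active.

**Lemma 7 (Converse on the Average Price).** Let $\rho\ge2$ be an integer, and let $k,\eta$ be as in Theorem 2.

(i) Some system with $\rho^{2k}$ users and equal caches has average price at least $\eta^2\rho/(6k(k+1))$.

(ii) For $\beta=1$, some system with $\rho^2$ users, equal caches and equal file sizes has average price at least $\rho/4$.

*Proof:* See Appendix G. ∎

**Corollary 1 (Known Activity Distribution).** For either load, suppose a system has price greater than $\alpha\ge1$. Then there is a distribution on active sets under which every $\beta$-scheme has $\mathbb E R(\mathcal A)>\alpha\,\mathbb E R^*(\mathcal A)$.

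*Proof:* The vectors that dominate some achievable $(R(\mathcal A))_{\mathcal A}$ form a closed convex set that excludes $(\alpha R^*(\mathcal A))_{\mathcal A}$. A strictly separating hyperplane has a nonnegative normal, because the set is closed upwards. Normalizing this normal gives the distribution. ∎

The users' activities may be correlated under this distribution.

## VII. Conclusion

We determined, up to constant factors, the largest loss caused by filling caches before the active users are known. With arbitrary file and cache sizes, it is of order $L^{1/3}$ for the worst-case load and $L^{1/2}$ for the average load. Enlarging the caches by a fixed factor $\beta>1$ reduces these orders to $\log L/\log\log L$ and $L^{1/(2\lfloor\beta\rfloor)}$. The lower bounds concern extremal systems, and a given library may have a much smaller price. We have not determined the average price for equal file sizes when $\beta>1$.

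## Appendix A: Proof of Lemma 2

We drop the index $l$. For each file, compare the amount stored in Step 1 with $(V_n-u)^+$. If $V_n\le w$, nothing is stored. If $V_n>w$, the head has length $h\ge w\ge4u$, and the saving is $h/2-u\ge h/4$. In both cases the saving is at least $\frac14\min\{rw,(V_n-u)^+\}$. Thus Step 1 uses at most $M-B(rw)/4$.

In Step 2, a window that is used takes at most $B(x_\omega)/(12r)$. By concavity, $B(r^2w)\le rB(rw)$.

At most one used window has $\omega\ge w$. For it, $B(x_\omega)=B(r^{g+2}w)\le rB(rw)+gM$, as is seen by treating $g=0$ and $g\ge1$ separately. For the other used windows, the numbers $x_\omega=D\omega$ are distinct powers of $r$ in $(w/r,r^{g+2}w]$. At most two lie in $(w/r,rw]$, at most one lies in $(rw,r^2w]$, and at most $g$ are larger. Therefore
$$\sum_\omega B(x_\omega)\le(2r+2)B(rw)+2gM\le3rB(rw)+2gM.$$
Step 2 uses at most $B(rw)/4+gM/(6r)$. Adding the two steps proves the lemma. ∎

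## Appendix B: Proof of Lemma 3

Use the notation of Lemma 5, and put $\theta=rX/\min\{L,N\}$. Fix any requests. We serve them in three parts.

*Requests with $V_{d_l}>w_l$.* Only the head is needed. Users with a common value $w_l=w$ have the same heads, and Lemma 1 serves them with load at most $rw$. The values $w$ are powers of two below $X$, so the total is at most $2rX$.

*Other requests in classes $v\le\theta$.* Send each requested file once. This costs at most $\min\{L,N\}\theta=rX$.

*Remaining requests.* Such a request, by user $l$, lies in a class $v$ with $\theta<v\le w_l<X$. Let $\omega$ be its window. Then $x_{l,\omega}\ge Dv$.

We first check that $rDv>w_l$, so that the user caches this window. If $D\ge\Delta$, then $rDv\ge8V_{\max}\ge8u_l>w_l$. Otherwise $D\ge\min\{L,N\}/r^2$, and $rDv>rD\theta\ge X>w_l$.

In each window $\omega$, serve the requests of users $1,\dots,s_\omega$ uncoded. By Lemma 5, this costs at most $400rX$ in total. The requests of users $l>s_\omega$ fall into two cases, which are served separately, class by class.

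*Case 1: $B_l(x_{l,\omega})\ge b_l$.* Put $\lambda^\circ=\lambda_{\mathcal C_\omega}(b_{s_\omega+1})$. Since $\mathcal C_{l,\omega}\subseteq\mathcal C_\omega$, we have $\lambda_{l,\omega}\ge\lambda^\circ$. By (3), and since (4) fails at $s_\omega+1$, the window costs at most
$$24r\,\phi_{\mathcal C_\omega}(\lambda^\circ)\le24(s_\omega+1)\omega.$$
Every window considered has $\omega<rX$, so $\sum_\omega\omega\le2rX$. The total is at most $24\cdot402\,rX$.

*Case 2: $B_l(x_{l,\omega})<b_l$.* By monotonicity and (2), $Dv\le x_{l,\omega}<\min\{X,V_{\max}\}$. Hence $D<\Delta$ and $D<X/\theta\le L/r$. The hypothesis forces $D\ge N/r^2$, and so $v<r^2X/N$.

Since $B_l(x_{l,\omega})<M_l$, (2) also gives
$$r^2\min\{\omega,w_l\}\le x_{l,\omega}\le B_l(x_{l,\omega})=m_{\mathcal C_{l,\omega}}(\lambda_{l,\omega})\le2\min\{\omega,w_l\}\,\lambda_{l,\omega}\sqrt N.$$
Thus $\lambda_{l,\omega}\ge r^2/(2\sqrt N)$. By (3), all requests in this case cost at most
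$$\sum_{v<r^2X/N}24rv\cdot\frac{2N}{r^2}\le96rX.$$

The total load is at most $(2+1+400+9648+96)rX=10147\,rX\le82000\,rR^*_{\rm wst}(\mathcal A)$. ∎

## Appendix C: Proof of Lemma 4

Put $R=R^*_{\rm avg}(\mathcal A)$, and number the active users so that $M_1\le M_2\le\cdots$. Keeping the first $s$ users and enlarging their caches shows that $G_s(M_s)\le R$. Splitting $K$ users into groups of at most $s$ then gives
$$G_K(M_s)\le\lceil K/s\rceil R.\tag{5}$$

Fix $i$ and write $K=K_i$. Consider $n\ge1$ users with a common value $t_i(l)=t$. Let $T$ be the largest number of them that share a label. Serve them in $T$ rounds of $\mathfrak F_{i,t}$, with distinct labels in each round, choosing the rounds independently of the requests. Give the unused labels the fixed dummy requests that minimize the average load. Each round then has average load at most $2^t$, scaled by the segment fraction. For $z>1$, Jensen's inequality gives
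$$z^{\mathbb ET}\le\mathbb Ez^T\le K\big(1+(z-1)/K\big)^n\le Ke^{zn/K}.$$

Write $y_s=2^{t_i(s)}$, so that $y_s\le2\lceil K/s\rceil R$ by (5). Summing over the values of $t$ that occur, any set $\mathcal B$ of active users can be served with expected load at most
$$\frac1{\ln z}\Big(2\ln K\,\max_{s\in\mathcal B}y_s+\frac zK\sum_{s\in\mathcal B}y_s\Big).\tag{6}$$
We apply (6) to two sets, using $\ln K\le2k\ln\rho$ and $1\le\ln\rho\le\rho$.

- For the users with $K/\rho\le s<K$, we have $y_s\le4KR/s$ and $\sum1/s\le1+\ln\rho$. With $z=\rho$, the load is at most $(16k+8)\rho R$.
- For the users with $K\le s<\rho K$, we have $y_s\le2R$. With $z=e$, the load is at most $(8k+6)\rho R$.

As $i$ runs from 1 to $k$, these ranges cover $1\le s<\rho^{2k}$, and hence all active users. The total is at most $38k^2\rho R$ in expectation over the labels. Labels are independent across segments, and there are finitely many active sets. By the law of large numbers, one realization approaches this bound for all active sets at once. ∎

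## Appendix D: Two Entropy Inequalities

We use Han's inequality [20]: for random variables $U_1,\dots,U_n,Q$ and a uniform $s$-subset $\mathcal S$ of the indices, $\frac1s\mathbb E\,H(U_{\mathcal S}\mid Q)$ is nonincreasing in $s$.

**Lemma 8.** Let $\mathcal G_0,\dots,\mathcal G_J$ be disjoint sets of files, and write $\mathcal G_{<j}=\mathcal G_0\cup\dots\cup\mathcal G_{j-1}$. Let $\emptyset=\mathcal S_0\subset\dots\subset\mathcal S_J\subseteq\mathcal A$, with $1\le a_j=|\mathcal S_j\setminus\mathcal S_{j-1}|\le|\mathcal G_j|$. Every scheme satisfies
$$R_{\rm wst}(\mathcal A)\ge\sum_{j=1}^J\frac{a_j}{|\mathcal G_j|}H(W_{\mathcal G_j}\mid Z_{\mathcal S_j},W_{\mathcal G_{<j}}).$$

*Proof:* Let the users of $\mathcal S_j\setminus\mathcal S_{j-1}$ request the distinct files of an $a_j$-subset $\mathcal D_j\subseteq\mathcal G_j$. Put $Q_j=(Z_{\mathcal S_j},W_{\mathcal G_{<j}})$ and $Q_{J+1}=(Q_J,W_{\mathcal G_J})$. Since $(Y,Q_j)$ determines $W_{\mathcal D_j}$,
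$$H(Y\mid Q_j)\ge H(W_{\mathcal D_j}\mid Q_j)+H(Y\mid Q_{j+1}).$$
Sum over $j$, average over the sets $\mathcal D_j$, and apply Han's inequality to the files. ∎

**Lemma 9.** Let $Q$ be a random variable, and let $\mathcal P$ be a set of users with $H(Z_l\mid Q)\le m$ for all $l\in\mathcal P$. Let $1\le\sigma_1\le\dots\le\sigma_J\le|\mathcal P|$, and let $\mathcal S_j$ be a uniform $\sigma_j$-subset of $\mathcal P$. For any sets of files $\mathcal G_1,\dots,\mathcal G_J$,
$$\sum_{j=1}^J\frac1{\sigma_j}\,\mathbb E\,I(W_{\mathcal G_j};Z_{\mathcal S_j}\mid Q,W_{\mathcal G_1},\dots,W_{\mathcal G_{j-1}})\le m.$$

*Proof:* Let $h_j(s)=\frac1s\mathbb E\,H(Z_{\mathcal S}\mid Q,W_{\mathcal G_1},\dots,W_{\mathcal G_j})$ for a uniform $s$-subset $\mathcal S$ of $\mathcal P$. The $j$th term equals $h_{j-1}(\sigma_j)-h_j(\sigma_j)$. Han's inequality gives $h_j(\sigma_j)\ge h_j(\sigma_{j+1})$. The sum is therefore at most $h_0(\sigma_1)\le m$. ∎

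## Appendix E: Proof of Lemma 5

Take an optimal 1-scheme for $\mathcal A$, with load $R=X/8$.

*Step 1: Memory left for the smaller files.* By (1), $M_l\ge\sum_nI(W_n;Z_l)\ge\Gamma(R)$. Hence $u_l\le R$ and $w_l<X$. Let $\mathcal G_0=\{n:V_n>X\}$. Again by (1),
$$H(Z_l\mid W_{\mathcal G_0})\le M_l-\sum_{n\in\mathcal G_0}(V_n-R)\le M_l-\Gamma(X)\le b_l.\tag{7}$$

*Step 2: Choice of windows.* Call $\omega$ a *record* if $s_\omega\ge1$ and $s_\omega>s_{\omega'}$ for all $\omega'>\omega$. Let $\Sigma$ be the sum of $s_\omega\omega/r$ over the records. Any other window with $s_\omega\ge1$ has $s_\omega\le s_{\omega'}$, where $\omega'$ is the nearest larger record. Summing geometric series gives
$$\sum_\omega s_\omega\omega\le2r\Sigma.\tag{8}$$

The function $\phi_{\mathcal C_\omega}$ is continuous and tends to zero as $\lambda\to\infty$. By (4), for each record we can choose $\lambda_\omega\ge\lambda_{\mathcal C_\omega}(b_{s_\omega})$ with $\phi_{\mathcal C_\omega}(\lambda_\omega)=s_\omega\omega/r$. Put $m_\omega=m_{\mathcal C_\omega}(\lambda_\omega)$. Whenever $\lambda\sqrt{N_v}>1$, we have $\lambda\sqrt{N_v}=\lambda^2t_v(\lambda)$. Therefore
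$$b_{s_\omega}\le m_\omega\le\lambda_\omega^2\,s_\omega\omega/r.\tag{9}$$

*Step 3: Choice of classes.* For a record $\omega$ and $v\in\mathcal C_\omega$, put $a_v=\lfloor t_v(\lambda_\omega)/36\rfloor$. Since $v>\omega/r$, we have $t_v(\lambda_\omega)\le s_\omega$. Thus
$$a_v\le s_\omega/36,\qquad a_v\le N_v,\qquad a_v^2/N_v\le(36\lambda_\omega)^{-2}.\tag{10}$$

Scan the classes of all record windows in decreasing order of $v$. Keep a class if $a_v\ge1$ and $a_v$ is at least twice the value for the last kept class, if there is one. The classes discarded after a kept class $v'$, and before the next kept class, contribute at most $2a_{v'}v'$ to $\sum a_vv$. Also $\sum v\le2X$. Hence
$$\sum_{v\text{ kept}}a_vv\ge\frac13\Big(\frac\Sigma{36}-2X\Big).\tag{11}$$

*Step 4: Choice of users.* Process the kept classes in decreasing order. For class $v$ in window $\omega$, choose $a_v$ users uniformly among those in $\{1,\dots,s_\omega\}$ not yet chosen. Let $\mathcal S_v$ be the set of all users chosen so far. The doubling rule gives $|\mathcal S_v|<2a_v\le s_\omega$, so the choice is possible. Earlier records have smaller values of $s$, so $\mathcal S_v\subseteq\{1,\dots,s_\omega\}$.

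Let $W_{>v}$ consist of $W_{\mathcal G_0}$ and the kept classes larger than $v$. Put $I_v=\mathbb E\,I(W_{\mathcal N_v};Z_{\mathcal S_v}\mid W_{>v})$. Files in class $v$ have size more than $v/2$, so Lemma 8 gives
$$R\ge\sum_{v\text{ kept}}\Big(\frac{a_vv}2-\frac{a_v}{N_v}I_v\Big).\tag{12}$$

*Step 5: Information in one window.* Fix a record $\omega$, and condition on the set $\mathcal U$ of users chosen for earlier windows. By (7) and (9), every $l\le s_\omega$ has $H(Z_l\mid W_{\mathcal G_0})\le m_\omega$. For each kept class of this window, write
$$I(W_{\mathcal N_v};Z_{\mathcal S_v}\mid W_{>v})=I(W_{\mathcal N_v};Z_{\mathcal U}\mid W_{>v})+I(W_{\mathcal N_v};Z_{\mathcal S_v\setminus\mathcal U}\mid Z_{\mathcal U},W_{>v}).$$

By the chain rule, the first terms sum to at most $|\mathcal U|m_\omega$. Since $|\mathcal U|\le a_v$, their sum with weights $1/a_v$ is at most $m_\omega$.

The set $\mathcal S_v\setminus\mathcal U$ is a uniform subset of $\{1,\dots,s_\omega\}\setminus\mathcal U$, of a fixed size below $2a_v$. Apply Lemma 9, with $Q$ consisting of $Z_{\mathcal U}$, $W_{\mathcal G_0}$ and the kept classes of earlier windows. The expected sum of the second terms with weights $1/a_v$ is at most $2m_\omega$.

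Thus $\sum I_v/a_v\le3m_\omega$ over the kept classes of this window. By (9) and (10), these classes satisfy
$$\sum\frac{a_v}{N_v}I_v\le\frac{3m_\omega}{(36\lambda_\omega)^2}\le\frac{s_\omega\omega}{432\,r}.$$

Substituting this and (11) into (12) gives
$$\frac X8\ge\frac\Sigma{216}-\frac X3-\frac\Sigma{432}.$$
Hence $\Sigma\le198X$, and (8) completes the proof. ∎

## Appendix F: Proof of Lemma 6

Call the large file $W_0$ and the groups $\mathcal G_1,\dots,\mathcal G_J$, and put $\mathcal G_0=\{0\}$. For $i\ge1$, write $N_i=K_0^2\rho^{4i}$, $v_i=\rho^{1-i}/K_0$ and $K_i=K_0\rho^{3i}$.

We first bound the informed optimum. A set of $K_0$ users can all store the same $\rho^2$ units of $W_0$. Their load is then at most $1+K_0v_1=2$.

For a set of $K_i$ users with $i\ge1$, send $W_0$ uncoded, at cost at most $2\rho^{2i}$. Send the requests in groups $h>i$ uncoded, at cost at most $\rho^{2i}$. Give each group $h\le i$ memory $2^{h-i-1}\rho^2$. By Lemma 1, group $h$ costs at most
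$$\frac{N_hv_h^2}{2^{h-i-1}\rho^2}=2^{i+1-h}\rho^{2h},$$
and these costs sum to at most $4\rho^{2i}$. Hence $R^*_{\rm wst}(\mathcal A)\le7\rho^{2i}$ when $|\mathcal A|=K_i$.

Suppose a $\beta$-scheme has $R_{\rm wst}(\mathcal A)\le\frac\rho{14}R^*_{\rm wst}(\mathcal A)$ whenever $|\mathcal A|\ge K_0$. The sets of size $K_0$ and (1) give $H(W_0\mid Z_l)\le\rho/7$ for every $l$. Therefore
$$H(Z_l\mid W_0)\le(\beta-1)\rho^2+\frac\rho7\le\frac{10}{21}J\rho.\tag{13}$$

For every set $\mathcal S$ of $K_i$ users, Lemma 8 with a single requested group gives
$$\frac{K_i}{N_i}H(W_{\mathcal G_i}\mid Z_{\mathcal S},W_{\mathcal G_{<i}})\le\frac{\rho^{2i+1}}2=\frac{K_iv_i}2.$$
It follows that $I(W_{\mathcal G_i};Z_{\mathcal S}\mid W_{\mathcal G_{<i}})\ge N_iv_i/2=K_i\rho/2$. Lemma 9 with $Q=W_0$, $\sigma_i=K_i$ and (13) now yields $J\rho/2\le\frac{10}{21}J\rho$, a contradiction. ∎

## Appendix G: Proof of Lemma 7

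(i) For $i=0,\dots,k$, let group $i$ contain $\rho^{k-i}$ equally popular files of size $\rho^i$. Give the group total request probability $\gamma\rho^{-2i}$, where $\gamma\in[3/4,1]$ is the normalizing constant. Each group has total size $\rho^k$. Every user has cache size $M=(1+\eta)\rho^k$. Note that $0<\eta\le1/2$ and $\beta M=(k+1-\eta)\rho^k$.

For a known set of $\rho^{2i}$ users, store group $i$ in full, and store each bit of each earlier group with probability $\eta/k$. By Lemma 1, the earlier groups cost at most $(k/\eta)\sum_{h<i}\rho^h\le2(k/\eta)\rho^{i-1}$. Sending the requests in later groups uncoded costs at most $\rho^{2i}\sum_{h>i}\rho^{-h}\le2\rho^{i-1}$ on average. Hence
$$R^*_{\rm avg}(\mathcal A)\le(3k/\eta)\rho^{i-1}\quad\text{when }|\mathcal A|=\rho^{2i}.\tag{14}$$

In any $\beta$-scheme, (1) gives $\sum_nH(W_n\mid Z_l)\ge\eta\rho^k$ for every $l$. So there is a group $i$ for which the mean of $H(W_n\mid Z_l)$, over all users $l$ and all files $n$ of that group, is at least $\eta\rho^i/(k+1)$.

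Choose $\mathcal A$ uniformly among the sets of size $\rho^{2i}$. With probability at least $1-e^{-3/4}>1/2$, some active user requests a file in group $i$. On this event, choose one such user uniformly. By symmetry, the resulting pair of user and file is uniform. By (1),
$$\mathbb E\,R_{\rm avg}(\mathcal A)\ge\frac{\eta\rho^i}{2(k+1)}.$$
Some $\mathcal A$ has at least this load, and comparison with (14) proves (i).

(ii) Take $\rho+1$ files of size 1 and caches of size $\rho$. Give the last file popularity $\rho^{-2}$. Give the others equal popularities, each at least $3/(4\rho)$. A known single user can achieve load $\rho^{-2}$ by storing the first $\rho$ files. By Lemma 1 with $q=\rho/(\rho+1)$, the set of all $\rho^2$ users can achieve load $1/\rho$.

In any 1-scheme, $\sum_nH(W_n\mid Z_l)\ge1$ for every $l$. If some user has $\sum_{n\le\rho}H(W_n\mid Z_l)\ge1/2$, its average load when alone is at least $3/(8\rho)$. Otherwise every user has $H(W_{\rho+1}\mid Z_l)\ge1/2$. With all users active, the last file is requested with probability at least $1-1/e$, so the average load is at least $1/4$. In both cases the ratio is at least $\rho/4$. ∎

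## Appendix H: Proofs of Theorems 1 and 2

*Theorem 1, upper bound.* Let $r$ be the power of two in $[8\Psi,16\Psi)$. If $r\ge\Lambda$, take $g=0$. Otherwise take $g=\lfloor4\ln\Lambda/\ln r\rfloor$. In the second case $\Psi<\Lambda$, so $(\beta-1)r\ln r\ge\ln\Lambda$ and $g\le4(\beta-1)r$. In both cases, Lemma 2 shows that the memory used is at most $\beta M_l$.

In both cases we also have $r^g\ge\max\{1,(\Lambda/r)^4\}$. The numbers $L/r$, $N/r^2$ and $\Delta$ equal $r^2(L^{1/3}/r)^3$, $r^2(N^{1/4}/r)^4$ and $r^2(\Delta^{1/2}/r)^2$, respectively. At least one of them is therefore at most $r^{g+2}=D$. Lemma 3 gives a price of at most $82000\cdot16\,\Psi<1.4\times10^6\,\Psi$.

*Theorem 1, lower bound.* Prices are at least 1, so assume $\Psi\ge14$. Put $\rho=\lfloor\Psi/7\rfloor\ge\max\{2,\Psi/14\}$. Since $6\rho<\Psi$, the definition of $\Psi$ gives
$$6\rho<\Lambda,\qquad(\beta-1)\,6\rho\ln(6\rho)<\ln\Lambda.$$
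Let $J=\lfloor\ln\Lambda/\ln(2\rho)\rfloor\ge1$. Then $J\ge\ln\Lambda/(2\ln(2\rho))$, so $(\beta-1)\rho\le J/3$.

The system of Lemma 6 with $K_0=1$ has $\rho^{3J}$ users, at most $2\rho^{4J}$ files, and size ratio at most $2\rho^{2J}$. Since $(2\rho)^J\le\Lambda$, these are at most $L$, $N$ and $\Delta$. Its price is at least $\rho/14\ge\Psi/196$.

*Theorem 2.* The upper bound follows from Lemma 4, in which $\rho\le3L^{1/(2k)}$. For the lower bounds, apply Lemma 7 with $\rho=\lfloor L^{1/(2k)}\rfloor\ge L^{1/(2k)}/2$. If this integer is 1, the claimed lower bounds are below 1 and hold trivially. ∎
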